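# Sharp Rates and Oracle Inequalities for Noisy Sparse Phase Retrieval via Early-Stopped Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a signal in $\mathbb R^n$ from $m$ quadratic Gaussian measurements with sub-exponential noise of level $\sigma$. Wu and Rebeschini proved that early-stopped mirror descent comes within a factor $\sqrt{\log n}$ of the minimax rate for $k_0$-sparse signals whose non-zero entries are all at least of order $k_0^{-1/2}$. We show that the same algorithm, with no more measurements, satisfies an oracle inequality that requires neither a lower bound on the entries nor exact sparsity. It attains the minimax rate $\sigma\sqrt{k_0\log(en/k_0)/m}$ over all $k_0$-sparse signals. Once the non-zero entries exceed the noise threshold, the logarithm disappears, and the leading constant is that of the Cramér–Rao bound for known support. A hold-out stopping rule inherits these guarantees. The required sample size adapts to the signal and can be nearly linear in the sparsity.

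## 1 Introduction

Detectors in optics and crystallography record the intensity of a wave and lose its phase. A standard model for the resulting estimation problem is
$$Y_j=(A_j^\top x^\star)^2+\varepsilon_j,\qquad j=1,\dots,m,\tag{1}$$
with known sensing vectors $A_j\in\mathbb R^n$ and noise $\varepsilon_j$. If $x^\star$ is close to a sparse vector, it can be estimated up to sign from $m\ll n$ measurements. We normalize $\|x^\star\|_2=1$.

Wu and Rebeschini [15] showed that this needs no penalty and no thresholding: it suffices to run mirror descent on the least-squares risk and to stop early. They assume that $x^\star$ is $k_0$-sparse, that its non-zero entries have modulus $\gtrsim k_0^{-1/2}$, and that $m\gtrsim(1+\sigma^2)\max\{k_0^2\log^2n,\log^5n\}$. Their error bound is $\sigma\sqrt{k_0\log n/m}$, while their lower bound for this class is $\sigma\sqrt{k_0/m}$. Besides this gap, their theory leaves out signals with small entries and data-driven stopping.

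We settle these three points, for the same algorithm and for $m$ polynomial in $n$. Up to a term that vanishes with the mirror map parameter, the squared error is at most a constant times
$$\min_{1\le p\le n}\Big\{\|x^\star-x^\star_{[p]}\|_2^2+\frac{\sigma^2p\log(en/p)}{m}\Big\},$$
where $x^\star_{[p]}$ is the best $p$-term approximation of $x^\star$. If the non-zero entries exceed a multiple of $\sigma\sqrt{\log(en/k_0)/m}$ and $\log n\ll k_0\ll n$, the leading term of the error is $\frac\varsigma2\sqrt{k_0/m}$, where $\varsigma^2$ is the noise variance. Both statements hold when the stopping time is chosen on a validation sample.

The proof in [15] shows that every support coordinate outgrows every other coordinate, which fails when some entries are small. We allow some spurious coordinates to become large and some signal coordinates to lag. Both kinds of exception are controlled by Euclidean bounds in the dual space.

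Log-free rates for strong signals are known in sparse *linear* regression, both for early-stopped gradient descent [12, 18] and for iterative hard thresholding [9]. Our use of the Bregman divergence near the signal resembles the analysis of inverse scale space flows in [10], which are limits of mirror flows [1].

Section 2 gives the model and related work, and Section 3 the algorithm. The results are stated in Section 4 and proved in Section 5. The supporting lemmas are proved in the Appendix.

**Notation.** The vector $x_S$ equals $x$ on $S$ and zero elsewhere, and $x_{[p]}$ keeps the $p$ entries of largest modulus. We write $x^\star_{\max}=\|x^\star\|_\infty$, $\ell=\log n$ and $\operatorname{dist}(x^\star,x)=\min_\pm\|x\pm x^\star\|_2$. Positive and negative parts are $u_+$ and $u_-$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants.

## 2 Sparse phase retrieval

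The vectors $A_j\sim\mathcal N(0,I_n)$ are independent and form the rows of a matrix $A$. The variables $\varepsilon_j$ are centered, independent, and independent of $A$. We set
$$\sigma=\max_j\sup_{p\ge1}p^{-1}(\mathbb E|\varepsilon_j|^p)^{1/p},\qquad \varsigma^2=\frac1m\sum_j\mathbb E\varepsilon_j^2\le4\sigma^2 .$$

For Gaussian noise, no estimator beats the rate $\sigma\sqrt{k_0\log(en/k_0)/m}$ over $k_0$-sparse signals [8, 2]. Sparsity-constrained risk minimizers are analyzed in [8, 7], but are not known to be efficiently computable. Thresholded Wirtinger flow [2] is efficient and attains $\sigma\sqrt{k_0\log n/m}$ from about $k_0^2\log n$ measurements. For a fixed approximately sparse signal and noiseless data, Chen and Maleki [4] obtain the error $C\|x^\star-x^\star_{[p]}\|_2$ by hard thresholding, from $p^2$ measurements up to logarithms.

Fewer measurements suffice when the signal is not flat [14]. The best bound known to us is due to Xu, Zhang and Wang [17]. In the noiseless complex model, their initialization reaches a fixed relative accuracy from
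$$m\gtrsim\min_{p\le k_0}\max\big\{p^2\|x^\star_{[p]}\|_2^{-4},\ k_0\|x^\star_{[p]}\|_2^{-2}\big\}\log n.\tag{2}$$
For sparse PCA, Xu, Wang and Eldar [16] obtain the sample size $\max_pp\|x^\star_{[p]}\|_2^{-4}\log n$ by repeated support selection. The parameter $\tau^2$ below agrees with their profile parameter up to logarithms.

## 3 Mirror descent algorithms

We minimize the unregularized risk
$$F(x)=\frac1m\sum_{j=1}^m\int_0^{A_j^\top x}\big(\min\{u^2,M^2\}-Y_j\big)\,u\,du .$$
Let $\hat\mu=|\frac1m\sum_jY_j|^{1/2}$. We treat two choices of $M$ together.

- The *least-squares risk* has $M=\infty$. Up to an additive constant it is $\frac1{4m}\sum_j((A_j^\top x)^2-Y_j)^2$, the risk used in [15].
- The *clipped risk* has $M=c_M\hat\mu\sqrt\ell$ for a universal constant $c_M$. It limits the influence of single measurements, in the spirit of [3].

The mirror map is the hyperbolic entropy [5],
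$$\Phi(x)=\sum_i\Big(x_i\operatorname{arcsinh}(x_i/\beta)-\sqrt{x_i^2+\beta^2}\Big).$$
In terms of $\theta^t=\nabla\Phi(X^t)$, mirror descent reads
$$\theta^{t+1}=\theta^t-\eta\nabla F(X^t),\qquad X^t_i=\beta\sinh\theta^t_i .\tag{3}$$
As in [14, 15], $X^0$ has the single non-zero entry $\hat\mu/\sqrt3$, at an index $I_0$ maximizing $\sum_jY_jA_{ji}^2$. We write $L=\log(1/\beta)$ and $D_\Phi(z,x)=\Phi(z)-\Phi(x)-\langle\nabla\Phi(x),z-x\rangle$.

**Lemma 1.** *Let $\beta\le1/5$, $\|x\|_\infty,\|z\|_\infty\le2$ and $\theta=\nabla\Phi(x)$. Define the lags*
$$q_i=\big(\operatorname{arcsinh}(|z_i|/(2\beta))-\operatorname{sign}(z_i)\theta_i\big)_+ .$$
*Then $\|\theta\|_\infty\le2L$ and $q_i\le4L$, and $q_i>0$ only if $|z_i|<2|x_i-z_i|$. Moreover,*
$$\|x\|_1-5L\|z\|_1-n\beta\le D_\Phi(z,x)\le\|x-z\|_1+\sum_i|z_i|q_i .$$

*Proof.* The first claims follow from $\operatorname{arcsinh}(2/\beta)\le2L$ and monotonicity. Coordinate $i$ contributes
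$$\int_{z_i}^{x_i}\frac{u-z_i}{\sqrt{u^2+\beta^2}}\,du=\sqrt{x_i^2+\beta^2}-\sqrt{z_i^2+\beta^2}+z_i\big(\operatorname{arcsinh}(z_i/\beta)-\theta_i\big)$$
to the divergence. This gives the lower bound, and the upper bound when $z_i=0$. By symmetry, let $z_i>0$. The integrand has modulus at most $1$ for $u\ge z_i/2$. If $x_i<z_i/2$, the part of the integral between $z_i/2$ and $x_i$ is at most $z_i/2-x_i+z_iq_i$. ∎

## 4 Main results

The algorithm is scale-equivariant. For a signal of general norm $R$, the statements below apply to $x^\star/R$, $X^t/R$, $\beta/R$, $\sigma/R^2$, $\varsigma/R^2$ and $\eta R^3$.

Let $\omega=n\beta^{3/4}$ and $\lambda_p=\sigma\sqrt{\log(en/p)/m}+\omega$. The *effective sparsity* and the *noise threshold* are
$$k=\min\Big\{p\ge1:\ \sum_i\min\{(x_i^\star)^2,\lambda_p^2\}\le p\lambda_p^2\Big\},\qquad\lambda=\lambda_k .$$
Thus $k\le k_0=\|x^\star\|_0$. Define also
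$$\tau=\sum_{p=1}^k\frac1{\sqrt p\,\|x^\star_{[p]}\|_2^2},\qquad J=\begin{cases}\min\{\sqrt k,\ L\|x^\star\|_1\}&\text{least-squares risk},\\ \min\{\sqrt k,\ L\}&\text{clipped risk}.\end{cases}$$

**Assumption 1.** We have $n\ge3$, $\beta\le n^{-3}$ and
$$c_s(1+\sigma^2)\big(\tau^2\log n+kJ^2\log^2n+\log^5n\big)\le m\le n^{10}.$$

The left side increases with $k$, so it is enough to check the assumption with $k_0$ in place of $k$.

**Theorem 2.** *There are universal constants $c_M,c,c_1,c_2,c_3>0$ and, for each $\gamma\in(0,1]$, a constant $c_s=c_s(\gamma)$ with the following property. Let Assumption 1 hold, and put*
$$T=\frac{c_2L}{\eta\lambda},\qquad \kappa=\frac{\sigma}{\sqrt m}\Big(\sqrt{\log n}+\frac k{\sqrt n}\Big),\qquad b^2=\sum_{i:\,|x_i^\star|\le c_3\lambda}(x_i^\star)^2 .$$
*With probability at least $1-n^{-10}$, for all $\eta\le c_1$ and all integers $t\in[T/2,T]$,*
$$\operatorname{dist}(x^\star,X^t)^2\le c\min_{1\le p\le n}\big\{\|x^\star-x^\star_{[p]}\|_2^2+p\lambda_p^2\big\},\tag{4}$$
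$$\operatorname{dist}(x^\star,X^t)\le\Big(\frac\varsigma2+\gamma\sigma\Big)\sqrt{\frac km}+c\big(\kappa+b+\omega\sqrt k\big).\tag{5}$$
*The same bounds hold for the flow $\dot\theta=-\nabla F(X)$ at times in $[c_2L/(2\lambda),c_2L/\lambda]$.*

**Theorem 3.** *In the setting of Theorem 2, fix $\eta\le c_1$ and an integer $N\le n$ with $2^N\ge T$. Let $\hat t\in\{1,2,4,\dots,2^N\}$ minimize the least-squares risk of $X^t$ on an independent copy of the data. After enlarging $c$ and $c_s(\gamma)$, the iterate $X^{\hat t}$ satisfies (4) and (5) with probability at least $1-2n^{-10}$.*

Since $T\le1/(\eta\beta)$, the horizon can be chosen without knowing $k$ or $\sigma$. In the following discussion, $\beta$ is small enough that $\omega$ is negligible.

**Minimax-optimal rate.** Taking $p=k_0$ in (4) gives the error $C\sigma\sqrt{k_0\log(en/k_0)/m}$ for every $k_0$-sparse signal. This matches the lower bound of [8, 2] up to a constant.

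**Oracle rate and efficiency.** Suppose that all non-zero entries exceed $c_3\lambda_{k_0}$ in modulus. We take $c_3\ge1$, and $p\lambda_p^2$ is strictly increasing, so $k=k_0$ and $b=0$. Then (5) gives the error $C\sigma\sqrt{(k_0+\log n)/m}$. The signals of [15] satisfy this condition at the sample size required there. Hence the gap $\sqrt{\log n}$ in [15] is closed whenever $k_0\ge\log n$.

For Gaussian noise and known support, the Fisher information is $4m\varsigma^{-2}(I_{k_0}+2x^\star x^{\star\top})$. Its inverse has trace $\varsigma^2(k_0-2/3)/(4m)$. If $\log n\ll k_0\ll n$, the square of the bound (5) is within a factor $1+O(\gamma)$ of this value.

**Sample size.** For a $k_0$-sparse signal and $p,p'\le k_0$, we have $\|x^\star_{[p]}\|_2^2\ge\frac p{p'}\|x^\star_{[p']}\|_2^2$ if $p\le p'$, and $\|x^\star_{[p]}\|_2^2\ge\max\{\|x^\star_{[p']}\|_2^2,p/k_0\}$ if $p>p'$. Summing shows that $\tau^2\log n$ is at most a constant times the right side of (2). In particular, $\tau^2\lesssim k_0(x^\star_{\max})^{-2}\le k_0\min\{k_0,\|x^\star\|_1^2\}$.

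Our sample requirement therefore never exceeds the order of the one in [15]. For $\sigma\lesssim1$ and polynomially small $\beta$, the least-squares risk needs $k_0\|x^\star\|_1^2$ measurements and the clipped risk needs $\tau^2$, up to logarithms. For entries proportional to $i^{-1/4}$, $i\le k_0$, we have $\tau^2\lesssim k_0\log^2(ek_0)$, whereas (2) is of order $k_0^{4/3}\log n$.

### 4.1 Proof ideas

The proof has three stages. In Stage (i), the iterates travel from the one-coordinate initialization to a neighborhood of the signal. Testing the summed update (3) against $X^t$ shows that $\|X^t\|_1$ stays small relative to $\langle X^t,x^\star\rangle$, which keeps the sampling error below the drift.

In Stage (ii), the error falls to order $\lambda\sqrt k$. Outside the large entries of $x^\star$, the modulus of $\theta^t$ is bounded by $L/8$ plus a vector of small Euclidean norm. Hence few spurious coordinates are visible in $X^t$.

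In Stage (iii), a similar argument bounds the lags of the strong coordinates. This makes the Bregman divergence to a linearized oracle estimator small, and the iterates reach that estimator, up to lower-order terms, before time $T/2$.

## 5 Proofs

### 5.1 Supporting lemmas

Let $\chi=1$ for the least-squares risk and $\chi=0$ for the clipped risk. Put
$$\delta=(1+\sigma)\sqrt{\ell/m},\qquad\nu=(\delta+\omega)\tau+\delta\sqrt{k\ell}\,(J+\sqrt\ell)+\ell^{-1/2},$$
$$S=\{i:|x_i^\star|>\lambda\},\qquad x^\circ=x^\star_S,\qquad\alpha=\|x^\circ\|_1 .$$
The definition of $k$ gives $|S|\le k$ and $\|x^\star-x^\circ\|_2\le\lambda\sqrt k$.

A large $c_s$ forces $n$ to be large, because $m\le n^{10}$. Since $\lambda\le2\delta+\omega$ and $\omega\le n^{-5/4}$, it also makes $\lambda\sqrt k$ small. Then $\|x^\circ\|_2^2\ge1/2$, so $\|x^\star_{[p]}\|_2^2\ge p/(2k)$ for $p\le k$, and $\tau\le6k$. Also $k\ell^3\le kJ^2\ell^2+\ell^5$. We may therefore assume that **$\nu$ is smaller than any prescribed constant**. We use freely that $\sqrt\ell/L\le\nu$ and
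$$\tau\ge\max\{\sqrt k,(x^\star_{\max})^{-2}\},\quad\lambda\tau\le2\nu,\quad\frac1{2x^\star_{\max}}\le\alpha\le\sqrt k,\quad\chi\alpha\le J\le\sqrt k .$$

If $k>1$, minimality shows that $(k-1)\lambda_{k-1}^2$ is less than both $\lambda_{k-1}\|x^\star\|_1$ and $p\lambda_{k-1}^2+\|x^\star-x^\star_{[p]}\|_2^2$, for every $p$. Now $\lambda_p$ is non-increasing and $p\lambda_p^2$ is increasing. Distinguishing $k\le2p$ from $k>2p$, we obtain
$$k\lambda\le2\|x^\star\|_1,\qquad k\lambda^2\le4\min_p\big\{\|x^\star-x^\star_{[p]}\|_2^2+p\lambda_p^2\big\}.\tag{6}$$
Both bounds are immediate for $k=1$.

For $x\in\mathbb R^n$, write
$$h=x-x^\star,\quad\rho=\langle x,x^\star\rangle,\quad a=3\|x\|_2^2-1,\quad f(x)=\tfrac14\mathbb E\big((A_1^\top x)^2-(A_1^\top x^\star)^2\big)^2 .$$

**Lemma 4.** *We have $\nabla f(x)=ax-2\rho x^\star$ and*
$$f(x)=\tfrac23+\tfrac1{12}a^2-\rho^2=\tfrac14\|h\|_2^2\|x+x^\star\|_2^2+\tfrac12\langle h,x+x^\star\rangle^2 .$$
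*If $|a|\le4\rho$, then $\frac15\le\|x\|_2\le\frac85$, $\frac14\|h\|_2^2\le f(x)\le7\|h\|_2^2$ and $\langle\nabla f(x),h\rangle\ge\frac\rho2\|h\|_2^2$. If $\|h\|_2\le\frac13$, then $0<a\le4\rho$.*

Call *atoms* the coordinate vectors and the normalizations of the non-zero vectors $x^\star_{[p]}$ and $x^\star-x^\star_{[p]}$, $p\le n$. There are at most $3n$ of them. Let $\|\cdot\|_{\mathcal A}$ be the norm whose unit ball is their symmetric convex hull. Then $\|v\|_2\le\|v\|_{\mathcal A}\le\|v\|_1$ and $\|x^\star\|_{\mathcal A}=1$. Define
$$g=\frac1m\sum_j\varepsilon_j(A_j^\top x^\star)A_j,\qquad\xi(x)=\nabla F(x)-\nabla f(x)+g,$$
$$\zeta(h)=\delta\|h\|_2+\ell\delta^2\big(\|h\|_{\mathcal A}+\chi\|h\|_{\mathcal A}^3\big).$$

Lemmas 5 and 6 hold on one event of probability at least $1-n^{-10}$, which does not depend on $\eta$. We work on this event.

**Lemma 5.**

*(a) We have $|\hat\mu^2-1|\lesssim\delta$ and $(x^\star_{I_0})^2\ge(x^\star_{\max})^2-C\delta$.*

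*(b) We have $|\langle g,v\rangle|\lesssim\sigma\sqrt{\ell/m}\,\|v\|_{\mathcal A}$ for all $v$, and $\|g_S\|_2\le(\varsigma+C\nu\sigma)\sqrt{k/m}+C\kappa$. The projection $\bar g$ of $g$ onto a cube $[-C\lambda,C\lambda]^n$ satisfies $\|g-\bar g\|_2\lesssim\kappa$.*

*(c) If $\|x\|_2\le2$ and $\ell\delta\|h\|_{\mathcal A}\le1$, then for all $v$,*
$$|\langle\xi(x),v\rangle|\lesssim\delta\|h\|_{\mathcal A}\|v\|_2+\zeta(h)\|v\|_{\mathcal A},\tag{7}$$
$$|F(x)-F(x^\star)-f(x)+\langle g,h\rangle|\lesssim\zeta(h)\|h\|_{\mathcal A}.\tag{8}$$

We apply (c) only when $\|h\|_{\mathcal A}\lesssim\nu^{-1/4}\sqrt k$. Its second hypothesis then follows from $\ell\delta\sqrt k\le\nu$.

**Lemma 6.** *Let $\eta\le c_1$, $\frac15\le\|x\|_2\le\frac85$, $\|x\|_1\le\nu^{-1/4}\sqrt k$ and $\chi\|x\|_1\le\nu^{-1/4}J$. Let $x^+$ be the next iterate, and put $W=\sum_i\sqrt{x_i^2+\beta^2}\,\nabla F(x)_i^2$. Then*
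$$F(x^+)\le F(x)-\tfrac\eta4W,\qquad\|x^+-x\|_2\le4\eta\|\nabla F(x)\|_\infty\le\tfrac1{12},\qquad\|x^+\|_1\le2\|x\|_1,$$
*and for every $z$,*
$$D_\Phi(z,x^+)+F(x^+)\le D_\Phi(z,x)+F(x)-\eta\langle\nabla F(x),x-z\rangle.\tag{9}$$

**Lemma 7.** *Fix $z\in\mathbb R^n$, $F_0\in\mathbb R$ and $r_0>0$, and let $N_t=\|X^t-z\|_2$. Let $I$ be an interval of times at which Lemma 6 applies, $F(X^t)-F_0\le1$, and*
$$\tfrac18N_t^2-r_0^2\le F(X^t)-F_0\le8N_t^2+r_0^2,\qquad\langle\nabla F(X^t),X^t-z\rangle\ge\tfrac14N_t^2-r_0^2 .\tag{10}$$
*For $r\ge20r_0$, the following holds.*

*(a) If $t\in I$ and $F(X^t)-F_0\le r^2$, then $N_t\le3r$. If $t$ is the first element of $I_r=\{s\in I:r^2/4<F(X^s)-F_0\le r^2\}$, then $\eta|I_r|\lesssim1+D_\Phi(z,X^t)/r^2$.*

*(b) If $D_\Phi(z,X^t)\le\Lambda(N_t+r_0)$ on $I$ for some $\Lambda\ge1$, then $N_t\le3r$ for all but the first $C\Lambda/(\eta r)$ times in $I$.*

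### 5.2 Proof of Theorem 2

We write $h^t,\rho_t,a_t,W_t$ for the quantities above at $X^t$. As $F$ and $\Phi$ are even, we may negate the trajectory and assume $\rho_0\ge0$. The coordinates with $|\theta_i^t|\le L/4$ contribute at most $n\beta e^{L/4}=\omega$ to $\|X^t\|_1$.

We will choose universal constants $K,C_1,C_2,C_3\ge4$. Constants in $O(\cdot)$ may depend on them, while those in $\lesssim$ and $C$ do not until they have been fixed. The bound on $\nu$ is chosen last.

**Stage (i), part (a): levels and deviations.** Define
$$U_t=\tfrac23-F(X^t)+F(x^\star),\qquad P_t=\eta\sum_{s<t}\rho_s,\qquad Q_t=P_t+L/x^\star_{\max}.$$
Let $T_1$ be the first time at which $F(X^t)-F(x^\star)\le1/200$. For $j\ge0$ put $\varrho_j=2^{j-1}x^\star_{\max}$, and define the level $j(t)$ by $\varrho_{j(t)}^2\le U_t<4\varrho_{j(t)}^2$.

If $K\varrho_j\le1/2$, let $p_j\in[2,k]$ be the least $p$ with $\|x^\star_{[p]}\|_2\ge K\varrho_j$, and let $\Pi_j=\min\{\alpha,\sqrt{p_j}/\varrho_j\}$. Otherwise let $\Pi_j=\alpha$. In both cases $\Pi_j\ge1/(2x^\star_{\max})$. Using $\sqrt{p_j}\lesssim\sum_{p<p_j}p^{-1/2}$ and exchanging sums,
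$$\sum_j\frac{\Pi_j}{\varrho_j}\lesssim K\sqrt k+\sum_{p\le k}p^{-1/2}\sum_{j:\,K\varrho_j>\|x^\star_{[p]}\|_2}\varrho_j^{-2}=O(\tau).\tag{11}$$
In particular, $\delta\Pi_j=O(\nu)\varrho_j$.

Call $(x,j)$ *admissible* if $\|x\|_2\le2$, $\rho\ge\varrho_j/4$ and $\|x\|_1\le4C_1C_2\rho\Pi_j$. Then $\|h\|_{\mathcal A}\le\|x\|_1+1=O(\rho\Pi_j)$. Since $\chi\ell\delta^2\alpha^3\le\nu^2/\sqrt k$, Lemma 5 gives
$$|\langle\nabla F(x)-\nabla f(x),v\rangle|\le O(\nu)\varrho_j\rho\|v\|_2+O\big(\delta+\nu\rho/\sqrt k\big)\|v\|_{\mathcal A}.\tag{12}$$
The right side is $O(\nu)\varrho_j\rho$ if $v$ is an atom, because $\delta\le\nu(x^\star_{\max})^2$ and $k^{-1/2}\le2x^\star_{\max}$. It is $O(\nu)\rho^2$ for $v=x$ and for $v=x-x^\circ$. In the same way, (8) gives
$$\tfrac23-F(x)+F(x^\star)=\rho^2-\tfrac1{12}a^2+O(\nu)\rho^2 .\tag{13}$$

**Stage (i), part (b): control of the trajectory.** We prove by induction that, for $t\le T_1$,
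$$|a_t|\le4\rho_t,\qquad\varrho_0^2\le U_t\le2\rho_t^2,\qquad Q_t\le C_1L\Pi_{j(t)},\qquad L\|X^t\|_1\le C_2\rho_tQ_t .\tag{14}$$
By Lemma 5(a), $\rho_0^2=(1+O(\nu))(x^\star_{\max})^2/3$ and $|a_0|\lesssim\delta$. Thus $(X^0,0)$ is admissible, and (13) gives (14) at $t=0$.

Assume (14) for all $s<t$, where $1\le t\le T_1$. Each pair $(X^s,j(s))$ is admissible, and Lemma 6 applies to it. Hence $U_s$ is non-decreasing up to time $t$, and $\eta\sum_{s<t}W_s\le4U_t$.

If $s$ is the last time before $t$ at level $j$, then $P_{s+1}\le Q_s\le C_1L\Pi_j$. Each step at that level adds at least $\eta\varrho_j/\sqrt2$ to $P$. So (11) yields
$$\eta t=O(L\tau).\tag{15}$$

*The first two bounds.* By (12), $\|\nabla F(X^{t-1})\|_\infty\le10\rho_{t-1}$. For small $c_1$, Lemma 6 then gives $|\rho_t-\rho_{t-1}|\le\rho_{t-1}/2$ and shows that $(X^t,j(t-1))$ is admissible. The first two bounds in (14) follow from (13) and $U_t\ge U_0$.

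*A bound on $a_s$.* Lemma 4 gives the identity
$$\tfrac16a(2+a)=\langle\nabla f(x),x\rangle+2\big(\rho^2-\tfrac1{12}a^2\big).$$
Here $2+a\ge1$, and (13) implies $\rho_s^2\lesssim U_s+|a_s|$. By (12), (13) and the Cauchy–Schwarz inequality,
$$|a_s|\lesssim U_s+|\langle\nabla F(X^s),X^s\rangle|\le U_s+(\|X^s\|_1W_s)^{1/2}.$$
We have $U_s\lesssim\rho_s\sqrt{U_t}$. Since $L$ is large, also $\eta\sum_{s<t}\|X^s\|_1\le C_2Q_t^2/L\le Q_t^2$. Another application of Cauchy–Schwarz gives
$$\eta\sum_{s<t}|a_s|\lesssim\sqrt{U_t}\,Q_t .\tag{16}$$

*The third bound.* For $s<t$ we have $f(X^s)\ge1/400$ by (13), so $\|h^s\|_2\gtrsim1$. Also $\|\nabla f(X^s)\|_2\le9\rho_s$ and $\|x^\star-x^\circ\|_2\le2\nu$. Lemma 4 and (12) therefore give $\langle\nabla F(X^s),X^s-x^\circ\rangle\gtrsim\rho_s$. Sum (9) with $z=x^\circ$, and use $D_\Phi(x^\circ,X^0)\lesssim L\alpha$ and $U_t\le8$. This yields
$$D_\Phi(x^\circ,X^t)+Q_t\lesssim L\alpha .\tag{17}$$

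Suppose now that $j=j(t)$ satisfies $K\varrho_j\le1/2$, and let $v$ be the atom proportional to $x^\star_{[p_j]}$. By (3), (12) and (16),
$$4L\sqrt{p_j}\ge\langle\theta^t-\theta^0,v\rangle\ge(2KP_t-CQ_t)\varrho_j .$$
Fix $K\ge C$. Then $Q_t\lesssim L\sqrt{p_j}/\varrho_j+L/x^\star_{\max}\lesssim L\sqrt{p_j}/\varrho_j$. With (17), this proves the third bound for a universal $C_1$.

*The fourth bound.* Test the summed update against $X^t$ and apply (12):
$$\frac L4(\|X^t\|_1-\omega)\le\langle\theta^t,X^t\rangle\le4L+2\rho_tP_t+4\eta\sum_{s<t}|a_s|+O(\nu)\sqrt{U_t}P_t+O\Big(\delta\eta t+\frac{\nu P_t}{\sqrt k}\Big)\|X^t\|_1 .$$
By (15) and (17), the last coefficient is $O(\nu)L$, so that term can be absorbed on the left. The other terms are $\lesssim\rho_tQ_t$, by (16) and $\rho_t\gtrsim\sqrt{U_t}\gtrsim x^\star_{\max}$. This fixes $C_2$ and completes the induction. By (15), $\eta T_1=O(L\tau)$.

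**Stage (i), part (c): accumulated errors.** For $s<T_1$ we have $\|h^s\|_{\mathcal A}=O(\rho_s\sqrt k)$ and $\zeta(h^s)=O(\delta+\nu\rho_s/\sqrt k)$.

If $a_s<0$, then (12) gives $|a_s|\|X^s\|_2^2+\rho_s^2\le|\langle\nabla F(X^s),X^s\rangle|$. Squaring yields $|a_s|\lesssim\|X^s\|_1W_s/\rho_s^2$. As $\rho_s\gtrsim\rho_{s+1}\gtrsim\sqrt{U_{s+1}}$,
$$\eta(a_s)_-=O(\sqrt k)\frac{U_{s+1}-U_s}{\sqrt{U_{s+1}}}=O(\sqrt k)\big(\sqrt{U_{s+1}}-\sqrt{U_s}\big).$$
Using $P_{T_1}=O(L\sqrt k)$, we obtain for $t=T_1$
$$\eta\sum_{s<t}\zeta(h^s)=O(\nu)L,\qquad\eta\sum_{s<t}\big(\delta\|h^s\|_{\mathcal A}+(a_s)_-\big)=O(\nu)L\sqrt{k/\ell}.\tag{18}$$

**Stage (ii), part (a): coordinates outside $S$.** After replacing $\|v\|_{\mathcal A}$ by $\|v\|_1$, the right side of (7) is the support function of the sum of a Euclidean ball and a cube. So $\xi(X^s)$ lies in a constant multiple of that sum. With Lemma 5(b), the update becomes
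$$\theta^{s+1}=\theta^s-\eta a_sX^s+2\eta\rho_sx^\star+\eta(e^s+\tilde e^s),\tag{19}$$
where $\|e^s\|_2\lesssim\kappa+\delta\|h^s\|_{\mathcal A}$ and $\|\tilde e^s\|_\infty\lesssim\lambda+\zeta(h^s)$.

The numbers $X_i^s$ and $\theta^s_i$ have the same sign, and $|X_i^s|\le3|\theta_i^s|$. Hence $|\theta_i^s-\eta a_sX_i^s|\le|\theta_i^s|+2\eta(a_s)_-$. Moreover, $I_0\in S$ by Lemma 5(a). Put
$$r_1=\sqrt\nu\,\sigma\sqrt{k/m}+\kappa+\omega\sqrt k .$$
Then $r_1\lesssim\lambda\sqrt k$, $\lambda\le2r_1$ and $\sqrt\nu\,\lambda\sqrt{k/\ell}\le2r_1$.

Suppose that (18) holds at a time $t\le T$. Summing (19) gives $|\theta_i^t|\le(Cc_2+O(\nu))L+y_i$ for $i\notin S$, where $\|y\|_2\le(Cc_2+O(\sqrt\nu))Lr_1/\lambda$. Fix $c_2\le1$ so small that $|\theta_i^t|\le L/8+y_i$ and $\|y\|_2\le Lr_1/\lambda$. Then at most $64r_1^2/\lambda^2$ indices outside $S$ have $|\theta^t_i|>L/4$. Consequently,
$$\|X^t_{S^c}\|_1\le\frac{8r_1}\lambda\|X^t_{S^c}\|_2+\omega .\tag{20}$$
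Note also that $T_1\le T/32$, because $\lambda\tau\le2\nu$.

**Stage (ii), part (b): control up to time $T$.** We prove by induction that, for $T_1\le t\le T$, the bounds (18) hold together with
$$\|h^t\|_2\le\tfrac14,\qquad\|X^t\|_1\le C_3L\|x^\star\|_1 .\tag{21}$$
At $T_1$ this follows from Stage (i) and Lemma 4. The induction uses (18) only through (20), so its constants do not accumulate.

Let $N_t=\|X^t-x^\circ\|_2$ and $R_t=N_t+\lambda\sqrt k$. Suppose that (20) and (21) hold, even with $\frac13$ in place of $\frac14$. Then
$$\|X^t-x^\circ\|_1+\|h^t\|_{\mathcal A}\lesssim\sqrt kR_t,\qquad\chi\|h^t\|_{\mathcal A}=O(J).$$
In particular, Lemma 6 applies. The right sides of (8), and of (7) with $v=X^t-x^\circ$, are $O(\nu)R_t^2$. Splitting $g=\bar g+(g-\bar g)$ gives $|\langle g,X^t-x^\circ\rangle|\lesssim\lambda\sqrt kR_t$. Since $x^\star-x^\circ$ is a multiple of an atom, $|\langle g,x^\star-x^\circ\rangle|\lesssim k\lambda^2$. Together with Lemma 4 and $\|\nabla f(X^t)\|_2\lesssim\|h^t\|_2$, these bounds establish (10) with
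$$z=x^\circ,\qquad F_0=F(x^\star),\qquad r_0=C\lambda\sqrt k .$$

Assume the claim on $I=[T_1,t]$, where $t+1\le T$. By (9), (10), (17) and (6),
$$D_\Phi(x^\circ,X^{t+1})+\eta\sum_{s\in I}R_s^2\lesssim L\alpha+Lk\lambda\lesssim L\min\{\sqrt k,\|x^\star\|_1\}.\tag{22}$$
Here we used $F(X^{t+1})-F(x^\star)\ge-1$, which follows from Lemma 5 and $\|X^{t+1}\|_1\le2\|X^t\|_1$. Lemma 1 and (22) give the second bound in (21) at $t+1$, for a universal $C_3$.

Next consider the scales $r=2^i\cdot20r_0\le1$, $i\ge1$. Their number is $\lesssim L$, since $r_0\ge\beta$. Lemmas 1 and 7(a) give
$$\eta|I_r|\,r\lesssim\sqrt k+L\min\Big\{\sqrt k,\ \sum_{i\in S:\,|x_i^\star|<6r}\frac{|x_i^\star|}r\Big\}.$$
The inner sums add up over $r$ to at most $12k$. At the times in $I$ that belong to no $I_r$, we have $R_s\lesssim\lambda\sqrt k$. Therefore
$$\eta\sum_{s\in I}R_s\lesssim L\sqrt k+L\min\{L\sqrt k,k\}\lesssim L\sqrt kJ.\tag{23}$$

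On $I$ we have $a_s>0$, $\delta\|h^s\|_{\mathcal A}\lesssim\delta\sqrt kR_s$ and $\zeta(h^s)=O(\delta R_s+\chi\ell\delta^2kJR_s^2)$. By (22) and (23), the contributions of $I$ to the two sums in (18) are
$$O(\delta\sqrt kJ+\ell\delta^2kJ^2)L=O(\nu)L\qquad\text{and}\qquad O(\delta kJ)L=O(\nu)L\sqrt{k/\ell}.$$
Thus (18), and hence (20), hold at $t+1$.

Finally, Lemma 6 gives $\|h^{t+1}\|_2\le\frac13$, so (10) holds at $t+1$. As $F(X^{t+1})-F(x^\star)\le1/200$, it implies $\|h^{t+1}\|_2\le\frac15+O(\nu)\le\frac14$. This completes the induction.

Now apply Lemma 7(b) on $[T_1,T]$, with $\Lambda\asymp L\sqrt k$ from Lemma 1 and with $r$ a large multiple of $\lambda\sqrt k$. We obtain
$$\|h^t\|_2\lesssim\lambda\sqrt k,\qquad\|h^t\|_{\mathcal A}\lesssim k\lambda,\qquad\zeta(h^t)\lesssim\nu\lambda\qquad(T/8\le t\le T).\tag{24}$$

**Stage (iii), part (a): lags of the strong coordinates.** Let
$$S_+=\{i:|x_i^\star|>c_3\lambda\},\qquad z=(x^\star+\bar g/2)_{S_+},$$
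and let $q^t$ be the lags of $X^t$ with respect to $z$. Take $c_3\ge160/c_2$ so large that $\|\bar g\|_\infty\le c_3\lambda/5$ and $\|\tilde e^s\|_\infty\le c_3\lambda/4$ for $T/8\le s\le T$.

Fix such an $s$ and an index $i\in S_+$, say with $x_i^\star>0$. By (24), $\rho_s\ge0.9$ and $0\le a_s\le2.2$, while $0.9x_i^\star\le z_i\le1.1x_i^\star$. The map $\theta\mapsto\theta-\eta a_s\beta\sinh\theta$ is increasing where $|\beta\sinh\theta|\le2$. Hence
$$\theta_i^s-\eta a_sX_i^s\ge\min\{\theta_i^s,\operatorname{arcsinh}(z_i/(2\beta))\}-\eta a_sz_i/2 .$$
Since $2\rho_sx_i^\star-a_sz_i/2\ge c_3\lambda/2$, equation (19) gives
$$q_i^{s+1}\le(q_i^s-\eta c_3\lambda/4)_++\eta|e_i^s| .$$
The drift removes the initial lag, which is at most $4L$, within $T/10$ steps. Therefore
$$\|q^t\|_2\lesssim\eta T(\kappa+\delta k\lambda)\lesssim Lr_1/\lambda\qquad(T/4\le t\le T).$$

Put $u=X^t-z$. By (20), $\|u\|_1\lesssim\sqrt k\|u\|_2+\omega$. Also $\sqrt k\lesssim Lr_1/\lambda$, because $\sqrt\ell/L\le\nu$. Lemma 1 yields
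$$D_\Phi(z,X^t)\le\|u\|_1+2\|u\|_2\|q^t\|_2\lesssim\frac{Lr_1}\lambda(\|u\|_2+r_1).\tag{25}$$

**Stage (iii), part (b): convergence to $z$.** Let $r_2=r_1+b$, so that $r_2\lesssim\lambda\sqrt k$. Let $H=\nabla^2f(x^\star)=2I+4x^\star x^{\star\top}$. For $w\in[0,1]$, put
$$x_w=z+wu,\qquad h_w=x_w-x^\star=wu+\tfrac12\bar g_{S_+}-x^\star_{S_+^c}.$$
With $R=\|u\|_2+\sigma\sqrt{k/m}+r_2$, we have $\|h_w\|_2\lesssim R\lesssim\lambda\sqrt k\lesssim\nu$ and $\|h_w\|_{\mathcal A}+\|u\|_{\mathcal A}\lesssim\sqrt kR$. By (6), also $\chi\|h_w\|_{\mathcal A}\lesssim J$. Thus (7) and Taylor's formula give
$$\langle\nabla F(x_w),u\rangle=\langle Hh_w-g,u\rangle+O(\nu)R^2 ,$$
where
$$Hh_w-g=wHu-(g-\bar g)-\bar g_{S_+^c}+2\langle x^\star_{S_+},\bar g\rangle x^\star-Hx^\star_{S_+^c}.$$
The second, fourth and fifth terms have Euclidean norm $\lesssim r_2$, by Lemma 5(b) and the definition of $b$. For the third, (20) and $|S\setminus S_+|\le b^2/\lambda^2$ give
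$$|\langle\bar g_{S_+^c},u\rangle|\lesssim\lambda\|u_{S_+^c}\|_1\lesssim r_2\|u\|_2+r_2^2 .$$
As $\nu\sigma^2k/m\le r_1^2$, we conclude that
$$|\langle\nabla F(x_w),u\rangle-w\,u^\top Hu|\lesssim\nu\|u\|_2^2+r_2\|u\|_2+r_2^2 .$$

Now $2\|u\|_2^2\le u^\top Hu\le6\|u\|_2^2$. Taking $w=1$, and separately integrating over $w$, proves (10) on $[T/4,T]$ with $F_0=F(z)$ and $r_0=Cr_2$. Apply Lemma 7(b) with (25) and with $r$ a large multiple of $r_2$. It gives $\|u\|_2\lesssim r_2$ for $T/2\le t\le T$. Hence
$$\|h^t\|_2\le\tfrac12\|g_S\|_2+Cr_2,\qquad|\langle h^t,x^\star\rangle|\lesssim r_2 .\tag{26}$$

The first bound is $\lesssim\lambda\sqrt k$, so (6) gives (4). Lemma 5(b) gives (5) once $C\sqrt\nu\le\gamma$.

Finally, (3) is the Euler scheme for a locally Lipschitz vector field, and the iterates are bounded uniformly in $\eta$ up to time $T$. Letting $\eta\to0$ proves the statement for the flow. ∎

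### 5.3 Proof of Theorem 3

Condition on the training data. For a candidate $x$ and the validation sample, let $\Delta_j=(A_j^\top x)^2-(A_j^\top x^\star)^2$. This is a product of two Gaussian variables. By Lemma 4, its $L^p$ norm is $\lesssim p\sqrt{f(x)}$, and $\mathbb E\Delta_j^2=4f(x)$. By fact (T2) in the Appendix, with probability at least $1-n^{-10}$ all candidates satisfy
$$\Big|\frac1m\sum_j\Delta_j^2-4f(x)\Big|\lesssim\nu f(x),\qquad\Big|\frac1m\sum_j\varepsilon_j\Delta_j\Big|\lesssim\kappa\sqrt{f(x)} .$$
The time $\hat t$ minimizes $\sum_j(\Delta_j^2-2\varepsilon_j\Delta_j)$. Comparing it with a grid point $t\in[T/2,T]$ gives
$$\sqrt{f(X^{\hat t})}\le(1+C\nu)\sqrt{f(X^t)}+C\kappa .$$
By Lemma 4 and (26), the right side is at most $\frac12\|g_S\|_2+Cr_2\lesssim\nu$. Here we used $\nu\|g_S\|_2\lesssim r_1$.

Lemma 4 also shows that $d=\operatorname{dist}(x^\star,x)$ satisfies $d\max\{\frac12,1-\frac d2\}\le\sqrt{f(x)}$ for every $x$. So $\operatorname{dist}(x^\star,X^{\hat t})\le\frac12\|g_S\|_2+Cr_2$, and (4) and (5) follow as before. ∎

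## 6 Conclusion

Early-stopped mirror descent is minimax rate-optimal for noisy sparse phase retrieval and adapts to approximate sparsity. For strong signals, it matches the Cramér–Rao value for known support to leading order. A validation sample suffices to choose the stopping time.

We do not extend the linear convergence that [15] proves under its condition on the entries; our guarantee uses of order $L/(\eta\lambda)$ iterations. For flat signals the sample size remains quadratic in the sparsity. It is also open whether the least-squares risk attains (4) and (5) at the smaller sample size proved here for the clipped risk.

## Appendix: Proof of supporting lemmas

We write $\mathbb E_m$ for the average over $j\le m$, and multiply vectors in $\mathbb R^m$ entrywise. We use three known facts.

**(T1)** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean, or from its median, by more than $u$ with probability at most $2e^{-u^2/2}$.

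**(T2)** [6] Let $Z_1,\dots,Z_m$ be independent, with $\|Z_j\|_{L^p}\le Bp^3$ for all $p\ge1$. Then $|\sum_j(Z_j-\mathbb EZ_j)|\le CB(\sqrt{mu}+u^3)$ with probability at least $1-2e^{-u}$. Since $m\ge\ell^5$, it follows that $\mathbb E_mZ$ is within $CB\sqrt{\ell/m}$ of its mean with probability at least $1-n^{-13}$.

**(T3)** [13, Theorems 8.5.5 and 8.6.1] Let $V$ be a subset of the unit sphere, with Gaussian width $w(V)$. Suppose that each increment $Z_v-Z_{v'}$ has sub-Gaussian norm $\lesssim\|v-v'\|_2$. Then $\sup_{v,v'\in V}|Z_v-Z_{v'}|\lesssim w(V)+u$ with probability at least $1-2e^{-u^2}$.

**Proof of Lemma 4.** The formulas follow from Gaussian fourth moments. Let $r=\|x\|_2\ge\rho$. If $|a|\le4\rho$, then $|3r^2-1|\le4r$, which bounds $r$. The bounds on $f$ follow from $1\le\|x+x^\star\|_2\le3$. Next, $\|h\|_2^2=(r-1)^2+2(r-\rho)$ and
$$\langle\nabla f(x),h\rangle=a(r^2-\rho)+2\rho(1-\rho)=3\rho(r+1)(r-1)^2+(2\rho+ar)(r-\rho).$$
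If $a\ge0$, the last expression is at least $\rho\|h\|_2^2$. If $a<0$, then $r^2<1/3$ and $\|h\|_2^2\le4/3$. The middle expression is then at least $2\rho(1-\rho)-4\rho(\frac13-\rho)_+\ge2\rho/3$.

The final claim follows from $r\ge2/3$ and $a-4\rho=-2+2\langle h,x^\star\rangle+3\|h\|_2^2$. ∎

**Proof of Lemma 5.** We use a bounded number of events, each failing with probability $\lesssim n^{-11}$ after union bounds.

**Step 1: parts (a) and (b).** Part (a) follows from (T2), since $\mathbb EY_j=1$ and $\mathbb EY_jA_{ji}^2=1+2(x_i^\star)^2$.

Let $u^\star=Ax^\star$. Tail bounds and (T2) give
$$\|u^\star\|_\infty\lesssim\sqrt\ell,\qquad\mathbb E_m(u^\star)^6\lesssim1,\qquad\|\varepsilon\|_\infty\lesssim\sigma\ell,\qquad\mathbb E_m\varepsilon^2\lesssim\sigma^2,$$
$$|\mathbb E_m\varepsilon|+|\mathbb E_m\varepsilon(u^\star)^2|\lesssim\sigma\sqrt{\ell/m},\qquad\hat\varsigma:=(\mathbb E_m\varepsilon^2(u^\star)^2)^{1/2}\le\varsigma+C\nu\sigma .$$
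Given $(\varepsilon,u^\star)$, we can represent
$$g=\mathbb E_m[\varepsilon(u^\star)^2]\,x^\star+\hat\varsigma m^{-1/2}(Z-\langle Z,x^\star\rangle x^\star),\qquad Z\sim\mathcal N(0,I_n).$$
By (T1), $|\langle Z,v\rangle|\lesssim\sqrt\ell$ for all atoms $v$, and $\|Z_S\|_2\le\sqrt k+C\sqrt\ell$. The distance from $Z$ to $[-y,y]^n$ has second moment $n\mathbb E(|Z_1|-y)_+^2\le ne^{-y^2/2}$. For $y=2\sqrt{\log(en/k)}$, (T1) bounds this distance by $k/\sqrt n+C\sqrt\ell$. This proves (b).

**Step 2: a uniform decomposition.** Condition on a noise vector $\varepsilon$ satisfying the three bounds above that involve it alone. Let $\mathcal G$ be the closed set of $G\in\mathbb R^m$ such that
$$\|G\|_\infty\le C\sqrt\ell,\qquad\mathbb E_mG^6\le C,\qquad|\mathbb E_mG^4-3|\le C/\sqrt m,$$
$$\mathbb E_m\varepsilon^2G^2\le C\sigma^2,\qquad|\mathbb E_m\varepsilon G^2|\le C\sigma\sqrt{\ell/m}.$$
For large $C$, the Markov and Chebyshev inequalities and a Gaussian tail bound show that $\mathcal G$ has Gaussian measure at least $1/2$. Let $Z_v$ be the Euclidean distance from $Av$ to $\mathcal G$. By (T1), $Z_{x^\star}\lesssim\sqrt\ell$.

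We bound the increments by an argument of Schechtman [11]. For unit vectors $v,v'$, the vectors $A(v+v')$ and $A(v-v')$ are independent. Given the former, $Z_v$ and $Z_{v'}$ have the same mean by symmetry. Each is a $\frac12\|v-v'\|_2$-Lipschitz function of a standard Gaussian vector. So (T1) verifies the hypothesis of (T3).

The unit vectors with $\|v\|_{\mathcal A}\le R$ have Gaussian width $\lesssim R\sqrt\ell$ and include $x^\star$. Take a union bound over dyadic $R\in[1,2\sqrt n]$. By homogeneity, every $v\in\mathbb R^n$ then admits a decomposition
$$Av=\|v\|_2G+d,\qquad G\in\mathcal G,\qquad\|d\|_2\lesssim\sqrt\ell\,\|v\|_{\mathcal A}.\tag{27}$$

**Step 3: mixed moments.** Let $v_1,\dots,v_4$ be unit vectors, with decompositions $Av_i=G_i+d_i$. For $v_i=x^\star$ we also allow $G_i=u^\star$ and $d_i=0$. For $s\in\{\pm1\}^4$, decompose $v_s=\sum_is_iv_i$ as $Av_s=\|v_s\|_2G_s+d_s$.

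The vectors $\sum_is_iG_i$ and $\|v_s\|_2G_s$ have bounded empirical sixth moments, and their distance is $\lesssim\sqrt\ell\sum_i\|v_i\|_{\mathcal A}$. By Cauchy–Schwarz, $\mathbb E_m(\sum_is_iG_i)^4$ is therefore within $C\delta\sum_i\|v_i\|_{\mathcal A}$ of $3\|v_s\|_2^4$. The identity $384\,y_1y_2y_3y_4=\sum_ss_1s_2s_3s_4(\sum_is_iy_i)^4$ gives
$$\Big|\mathbb E_mG_1G_2G_3G_4-\mathbb E\prod_iA_1^\top v_i\Big|\lesssim\delta\sum_i\|v_i\|_{\mathcal A}.\tag{28}$$

The same argument with $4y_1y_2=(y_1+y_2)^2-(y_1-y_2)^2$ gives $|\mathbb E_m\varepsilon G_1G_2|\lesssim\delta(\|v_1\|_{\mathcal A}+\|v_2\|_{\mathcal A})$. Adding the terms that contain the remainders in (27), we obtain for all $h,v$
$$|\mathbb E_m\varepsilon(Ah)(Av)|\lesssim\delta\|h\|_{\mathcal A}\|v\|_2+\delta\|h\|_2\|v\|_{\mathcal A}+\ell\delta^2\|h\|_{\mathcal A}\|v\|_{\mathcal A}.\tag{29}$$

**Step 4: part (c).** Let $\|v\|_2=1$ and $r=\|h\|_2\le3$. Write $Ah=rG+d$ and $Av=G'+d'$ as in (27). Define, entrywise,
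$$\Psi(w)=\big(\min\{(u^\star+w)^2,M^2\}-(u^\star)^2\big)(u^\star+w).$$
Then $\langle\nabla F(x)+g,v\rangle=\mathbb E_m\Psi(Ah)Av-\mathbb E_m\varepsilon(Ah)(Av)$. The last term is covered by (29).

Choose $c_M$ so that $|u^\star+rG|\le M$. Then $\Psi(rG)=2r(u^\star)^2G+3r^2u^\star G^2+r^3G^3$. By (28) and Cauchy–Schwarz,
$$|\mathbb E_m\Psi(rG)(G'+d')-\langle\nabla f(x),v\rangle|\lesssim\delta\|h\|_{\mathcal A}+\delta r\|v\|_{\mathcal A}.$$

It remains to treat the difference
$$|\Psi(Ah)-\Psi(rG)|\lesssim|d|\big((u^\star)^2+G^2\big)+|d|\min\{M^2,d^2\},$$
multiplied by $|G'+d'|$ and averaged. By Hölder's inequality, the first summand contributes $\lesssim\delta\|h\|_{\mathcal A}+\ell\delta^2\|h\|_{\mathcal A}\|v\|_{\mathcal A}$. For $M=\infty$, the second contributes at most
$$m^{-1}\|d\|_2^3\|Av\|_\infty\lesssim\ell\delta^2\|h\|_{\mathcal A}^3\|v\|_{\mathcal A}.$$
For the clipped risk, it contributes at most
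$$M\|G'\|_\infty\mathbb E_md^2+M^2\mathbb E_m|dd'|\lesssim\ell\delta^2\|h\|_{\mathcal A}\big(\|h\|_{\mathcal A}+\|v\|_{\mathcal A}\big).$$
As $\ell\delta\|h\|_{\mathcal A}\le1$, this proves (7). Integrating $\langle\xi(x^\star+wh),h\rangle$ over $w\in[0,1]$ gives (8). ∎

**Proof of Lemma 6.** Lemma 5, applied with coordinate vectors, gives $\|\nabla F(x)\|_\infty\lesssim1$. Let $\Delta=x^+-x$. For small $c_1$, the mean value theorem gives
$$\Delta_i=-\eta w_i\sqrt{x_i^2+\beta^2}\,\nabla F(x)_i,\qquad w_i\in[\tfrac12,2].$$
This proves the bounds on $\|\Delta\|_2$ and $\|x^+\|_1$. It also gives
$$\langle\nabla F(x),\Delta\rangle\le-\tfrac\eta2W,\qquad\|\Delta\|_2^2\lesssim\eta^2W,\qquad\|\Delta\|_1^2\lesssim\eta^2W\|x\|_1 .$$

For $x'$ between $x$ and $x^+$, (27) yields
$$\mathbb E_m\min\{(Ax')^2,M^2\}^2\lesssim1+\ell\delta^2(\|x\|_1^2+\chi\|x\|_1^4)\lesssim1,$$
$$(\mathbb E_m(A\Delta)^4)^{1/2}\lesssim\|\Delta\|_2^2+\ell m^{-1/2}\|\Delta\|_1^2 .$$
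The second derivative of $F$ along $\Delta$ is at most $\mathbb E_m(3\min\{(Ax')^2,M^2\}-\varepsilon)(A\Delta)^2$ almost everywhere on the segment. By Cauchy–Schwarz and (29), this is $\lesssim\|\Delta\|_2^2+\nu k^{-1/2}\|\Delta\|_1^2\lesssim\eta^2W$. Hence $F(x^+)\le F(x)-\eta W/4$ for small $c_1$.

The convex conjugate of $\Phi$ is $\sum_i\beta\cosh\theta_i$. Taylor's formula for it gives $D_\Phi(x,x^+)\le\eta^2W\le F(x)-F(x^+)$. Now (9) follows from the identity
$$D_\Phi(z,x^+)-D_\Phi(z,x)=D_\Phi(x,x^+)-\eta\langle\nabla F(x),x-z\rangle.\qquad∎$$

**Proof of Lemma 7.** The bound $N_t\le3r$ follows from (10). Since $F(X^t)$ is non-increasing, $I_r$ is an interval. On it, (10) gives $\langle\nabla F(X^s),X^s-z\rangle\ge r^2/200$. Summing (9) from its first element $t$ to its last gives
$$\eta(|I_r|-1)r^2/200\le D_\Phi(z,X^t)+r^2,$$
which proves (a).

For (b), the times with $F(X^t)-F_0>r^2$ form an initial segment of $I$. This segment is covered by the sets $I_{2^ir}$ with $i\ge1$ and $2^ir\le2$. By (a), each has $\lesssim\Lambda/(\eta2^ir)$ elements, and summing over $i$ completes the proof. ∎
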